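\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbf{V}}

\title{Attaining the Clairvoyant Revenue in Product Ranking:\\ Menus, Incentives and Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online retailer lists products for customers who buy the first satisfactory product within a private attention span. The standard benchmark is a clairvoyant who observes each span. It is known that no single ranking guarantees more than half of the clairvoyant revenue when spans have an increasing failure rate, or any constant fraction in general. We show that the retailer can earn all of it by asking each customer how many results she wants. When customers maximize their chance of finding a satisfactory product, the clairvoyant's own rankings form a truthful menu, which uses no payments, no randomization and no knowledge of the span distribution. When customers instead weigh products by a known surplus, the optimal guarantee is exactly $1/(2-\rho)$, where $\rho$ is the ratio of the smallest surplus to the largest. When they hold only an increasing-failure-rate belief about their own spans, it is $\tilde\Theta(1/\sqrt{\log M})$ with $M$ slots. Finally, we let the purchase probabilities be an unknown linear function of $d$ features. Self-selection can make the usual optimistic algorithm incur linear regret. We give an algorithm with $\tilde O(d\sqrt T)$ regret against the clairvoyant itself, for strategic customers with arbitrary spans.
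\end{abstract}

\section{Introduction}

Online shoppers differ widely in how far they are willing to scroll, and the difference matters to a retailer who orders search results for revenue. A hurried shopper should see a popular product at once. A patient shopper should first see expensive products that she is unlikely to buy, because the popular one can still be sold to her further down. One ranking cannot do both.

Chen, Li and Yang (2020) capture this tension by adding prices and attention spans to the cascade model. A customer with span $x$ views at most $x$ products and buys the first one that satisfies her. They compare a ranking with a \emph{clairvoyant} who sees $x$ and displays the best list for it. When the span has an increasing failure rate (IFR), their algorithm earns $1/e$ of the clairvoyant revenue, and they prove that no ranking can guarantee more than $1/2$. For general spans, Brubach et al.\ (2019) rule out every constant. These results suggest that much of the revenue is inevitably lost because the span is hidden.

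In this paper we ask whether it has to stay hidden. The retailer could offer several lists and let the customer choose one. The obstacle is incentives. The retailer would use a long reported span to put expensive long shots on top, a customer is free to misreport, and a search page offers no payments with which to reward honesty.

We show that the clairvoyant's lists need no adjustment at all. They are nested, so a customer gains nothing by asking for a shorter list. If she asks for a longer one, the products pushed out of her view are the cheapest. Any such deviation that helped her would therefore also raise the revenue, which is impossible because her own list is already optimal. Our contributions are as follows.

\begin{itemize}
\item \textbf{The clairvoyant revenue is attainable.} The \emph{Top-$x$ menu} asks for a number $x$, takes the first $x$ products of a greedy order, and sorts them by price. It is truthful and earns the clairvoyant revenue from every span (Theorem~\ref{thm:main}). Private information about tastes cannot lower its revenue. If tastes and spans are arbitrarily correlated, the best single ranking admits no constant-factor approximation unless FPT${}={}$W[1], yet a Top-$x$ menu earning $1-1/e$ of its revenue can be found in polynomial time.

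\item \textbf{We determine what can be recovered from other kinds of customers.} If customers choose a list by expected surplus, the best guarantee is exactly $1/(2-\rho)$, where $\rho\in[0,1]$ is the ratio of the smallest to the largest surplus (Theorem~\ref{thm:surplus}). One half is attainable under every random utility model and every span distribution. If customers hold only IFR beliefs about their own spans, the best guarantee with $M$ slots is of order $1/\sqrt{\log M}$, up to a factor $\sqrt{\log\log M}$ (Theorem~\ref{thm:unsure}).

\item \textbf{The clairvoyant revenue can be learned.} Customers who choose their own lists steer away from overestimated products, so the usual optimism may never correct its mistakes. Our algorithm is pessimistic about purchase probabilities and optimistic about prices. Its regret against a clairvoyant who knows all parameters and spans is $\tilde O(d\sqrt T)$, with no approximation factor and only logarithmic dependence on $M$ (Theorem~\ref{thm:regret}).
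\end{itemize}

\section{Literature Review}

Our work draws on research in product ranking, screening and online learning.

\subsection{Product Ranking and Screening}

The cascade model (Craswell et al.\ 2008, Kempe and Mahdian 2008) describes satisficing in the sense of Simon (1955). We take its revenue version and the clairvoyant benchmark from Chen et al.\ (2020). They prove that the optimal lists for fixed spans are sorted by price and nested, and use this to select one of them. The nesting also follows from the greedy theorem of Chade and Smith (2006) for simultaneous search. What is new here is its consequence for incentives.

Brubach et al.\ (2019) obtain half of the revenue of the best single ranking for any span distribution. For customers who compare all the products they view, Gallego et al.\ (2020) obtain $6/\pi^2$ of the clairvoyant revenue when the span is new better than used in expectation; see also Aouad and Segev (2021). Ferreira et al.\ (2022) and Asadpour et al.\ (2023) allow tastes and spans to be correlated, for click-based objectives. In all of these papers the retailer picks the list. Our guarantees go past the known barriers because the customer picks it, and they do not improve the ratios for a single ranking.

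Self-selection from a menu is classical (Mussa and Rosen 1978). Fiat et al.\ (2016) screen buyers with private deadlines by means of prices. Salop (1977) and Taylor (2017) use search frictions to sort consumers, and Hartline and Roughgarden (2008) study wasteful substitutes for payments. The delays in Section~\ref{sec:other} are instruments of that kind. Theorem~\ref{thm:main} needs none.

\subsection{Online Learning}

Kveton et al.\ (2015) introduce cascading bandits. With linear features, Vial et al.\ (2022) and Liu et al.\ (2023) use variance-aware estimates to reduce the dependence on the list length, and the latter obtain $\tilde O(d\sqrt T)$ regret. Chen et al.\ (2020) obtain $\tilde O(dM\sqrt T)$ regret against $1/e$ times the revenue of the best single ranking. Agarwal et al.\ (2024) allow adversarial attention windows in a different choice model. These learners all control which list is shown, while ours controls only the menu.

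Our estimator is variance-weighted ridge regression, as in Zhou and Gu (2022) and Liu et al.\ (2023), and its analysis adapts the recursion of Dani et al.\ (2008). Placing optimism in rewards is familiar in reinforcement learning (Brafman and Tennenholtz 2002, Strehl and Littman 2008). We combine it with pessimistic probabilities to control what strategic customers choose to view.

\section{The Model}\label{sec:model}

There are $M$ slots and $n\ge M$ products. Product $j\in[n]$ has price $r_j>0$. Each customer has a random set $A\subseteq[n]$ of satisfactory products and an attention span $X\in[M]$. Unless stated otherwise, $A$ contains each product $j$ independently with probability $\lambda_j\in(0,1]$, independently of $X$.

A \emph{list} fills each slot with a distinct product or leaves it blank. A blank slot uses one unit of attention, like an irrelevant search result. A list has length at most $y$ if all slots after $y$ are blank. A customer with span $x$ buys the first satisfactory product in the first $x$ slots, if there is one. We write $P(L,x)$ for her purchase probability under list $L$ and $R(L,x)$ for the expected revenue.

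For a set $S$ of products, let $S_{>z}=\{j\in S:r_j>z\}$, and define
\begin{equation}\label{eq:f}
p(S)=\Pr(A\cap S\ne\emptyset),\qquad
f(S)=\E\Big[\max_{j\in A\cap S}r_j\Big]=\int_0^\infty p(S_{>z})\,dz,
\end{equation}
where an empty maximum is zero. If $S$ is the set within the customer's span, the revenue is at most $f(S)$, with equality when $S$ is shown in decreasing order of price. The clairvoyant therefore earns $\E[R^*(X)]$, where
\[
R^*(x)=\max_{|S|\le x}f(S).
\]
Deleting the product that earns the least does not hurt the others, so $R^*(x)/x$ is nonincreasing.

\subsection{Menus of Rankings}

A \emph{menu} is a finite collection of \emph{entries}, each a list or a lottery over lists. The retailer commits to the menu. The customer picks one entry before she inspects any product, and then browses the resulting list. In the base model she knows her span and, being a satisficer, picks an entry that maximizes her chance of finding a satisfactory product. She needs to know only this chance for each entry. Section~\ref{sec:other} changes both her objective and her knowledge.

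A menu with entries $1,\dots,M$ is \emph{truthful} if entry $x$ is a best choice for span $x$, for every $x$. As usual, an indifferent customer keeps the entry meant for her. We indicate where this convention can be dropped.

\begin{example}
Two products have $(r_1,\lambda_1)=(1,0.9)$ and $(r_2,\lambda_2)=(5,0.1)$, and spans $1$ and $2$ are equally likely. The rankings $(1,2)$ and $(2,1)$ earn $0.925$ and $0.905$. The clairvoyant shows $(1)$ to span $1$ and $(2,1)$ to span $2$, and earns $1.105$. Now offer these two lists as a menu. Their purchase probabilities are $0.9$ and $0.1$ for span $1$, and $0.9$ and $0.91$ for span $2$. Each customer strictly prefers the list that the clairvoyant would have shown her.
\end{example}

\section{The Top-$x$ Menu}\label{sec:top}

Fix an ordering $\pi$ of $M$ products and let $S^x=\{\pi(1),\dots,\pi(x)\}$. Let $\sigma^x$ list $S^x$ in decreasing order of price, with ties broken by $\pi$. The \emph{Top-$x$ menu of $\pi$} has entries $\sigma^1,\dots,\sigma^M$. We first study misreports under any such menu and then choose $\pi$. All proofs are in the Appendix.

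\subsection{Profitable Deviations Help the Retailer}

A customer who asks for too many results sees only a prefix of her list. The next lemma compares that prefix with the set she gave up.

\begin{lemma}\label{lem:prefix}
Let $x\le y$, and let $B$ be the set of products in any prefix of $\sigma^y$. For every distribution of $A$ and every $z\ge0$,
\[
p(B_{>z})\ge\min\{p(S^x_{>z}),\,p(B)\}.
\]
\end{lemma}

The lemma makes no use of independence, so it also applies to a customer's posterior belief about her own tastes.

\begin{proposition}\label{prop:pareto}
Let $(X,A)$ have any joint distribution, and let the customer observe $X$ and any private signal before she chooses. The Top-$x$ menu of $\pi$ earns at least
\begin{equation}\label{eq:surrogate}
\E\Big[\max_{j\in A\cap S^X}r_j\Big].
\end{equation}
In particular, it weakly improves on the single ranking $\pi$ both in revenue and in every customer's purchase probability.
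\end{proposition}

\subsection{Attaining the Clairvoyant Revenue}

Algorithm~\ref{alg:top} chooses $\pi$ greedily. It takes $O(n\log n+nM)$ arithmetic operations to find $\pi$, because one pass in price order evaluates all the marginal gains in a round.

\begin{algorithm}[ht]
\caption{The Greedy Top-$x$ Menu}\label{alg:top}
\begin{algorithmic}
\REQUIRE $r_j,\lambda_j$ for $j\in[n]$; set $S^0=\emptyset$
\FOR{$x=1,\dots,M$}
\STATE Choose $\pi(x)\in\arg\max_{j\notin S^{x-1}}f(S^{x-1}\cup\{j\})$ and set $S^x=S^{x-1}\cup\{\pi(x)\}$
\ENDFOR
\RETURN the Top-$x$ menu of $\pi$
\end{algorithmic}
\end{algorithm}

The following known fact is the nested structure of Chen et al.\ (2020) and Chade and Smith (2006). We include a short proof that allows arbitrary ties.

\begin{lemma}\label{lem:greedy}
In Algorithm~\ref{alg:top}, $f(S^x)=R^*(x)$ for every $x$.
\end{lemma}

\begin{theorem}\label{thm:main}
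The greedy Top-$x$ menu earns the clairvoyant revenue for every span distribution. More precisely:
\begin{enumerate}
\item[(i)] $P(\sigma^y,x)\le P(\sigma^x,x)$ and $R(\sigma^x,x)=R^*(x)$ for all $x,y\in[M]$.
\item[(ii)] If all $\lambda_j<1$, every best choice of a customer with span $x$ yields revenue $R^*(x)$.
\item[(iii)] If customers have arbitrary private information about $A$, the revenue is at least $\E[R^*(X)]$.
\end{enumerate}
\end{theorem}

A real interface would offer only a few options, and customers would not compare them exactly. The result degrades gradually in both respects.

\begin{proposition}\label{prop:few}
Let $\kappa\in(0,1)$, and suppose only that each customer picks an entry whose purchase probability exceeds $\kappa$ times the best available to her. For every $K\ge1$, some menu with $K$ entries earns at least $\kappa^KM^{-1/K}R^*(x)$ from every span $x$.
\end{proposition}

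\subsection{Correlated Tastes and Spans}

For arbitrary tastes, \eqref{eq:surrogate} is a sum of monotone submodular functions of the prefixes of $\pi$. Menus thus give revenue the structure that makes click maximization tractable. Suppose that the distribution of $(X,A)$ is given by listing its support.

\begin{corollary}\label{cor:corr}
If $X$ is independent of $A$, the greedy Top-$x$ menu earns at least $1-1/e$ of the clairvoyant revenue. For any joint distribution, a randomized polynomial-time algorithm finds a Top-$x$ menu that earns, in expectation, at least $1-1/e$ of the revenue of the best single list.
\end{corollary}

A retailer restricted to one list cannot obtain a guarantee of the second kind.

\begin{proposition}\label{prop:hard}
Unless $\mathrm{FPT}=\mathrm{W[1]}$, no polynomial-time algorithm approximates the best single list within a constant factor for arbitrary joint distributions.
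\end{proposition}

\section{Menus for Other Kinds of Customers}\label{sec:other}

Theorem~\ref{thm:main} assumes that a customer values all satisfactory products equally and knows her span. We now return to independent tastes and remove these assumptions one at a time.

\subsection{Customers Who Weigh Surplus}

Suppose that buying product $j$ gives an expected surplus $u_j\ge0$ known to the retailer, with $\max_ju_j>0$. For instance, cheaper products may leave more surplus. Browsing is as before, but the customer picks an entry to maximize her expected surplus $U(L,x)$. She may now understate her span to keep expensive products from preempting a bargain. Let $\rho=\min_ju_j/\max_ju_j$.

\begin{theorem}\label{thm:surplus}
A truthful menu that earns at least $R^*(x)/(2-\rho)$ from every span $x$ can be computed in polynomial time, without the span distribution. For every $\rho\in[0,1]$, no larger fraction of the clairvoyant revenue can be guaranteed, even for a known two-point span distribution.
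\end{theorem}

The menu compensates a patient customer by sometimes showing her a list that she likes. Its first slots are blanked, so that the compensation comes too late to attract impatient customers. This construction uses only the following property.

\begin{assumption}\label{ass:dim}
Revenue $R(L,x)\ge0$ and utility $U(L,x)$ depend only on the first $x$ slots, and $U(L,0)=0$. The increment $U(L,x)-U(L,x-1)$ is nonnegative, is zero if slot $x$ is blank, and does not decrease when the first $k<x$ slots are blanked.
\end{assumption}

\begin{lemma}\label{lem:pad}
Suppose Assumption~\ref{ass:dim} holds. Let $\rho\in[0,1]$, and let $L_y$ be a list of length at most $y$ for each $y\in[M]$. Let $q$ be nondecreasing with $q(0)=0$, and suppose that for $0\le x\le y$,
\begin{equation}\label{eq:q}
U(L_y,x)\le q(x),\qquad U(L_y,y)-U(L_y,x)\ge\rho\,\big(q(y)-q(x)\big).
\end{equation}
Then there is a truthful menu whose entry $y$ is a lottery over at most three lists and shows $L_y$ with probability at least $1/(2-\rho)$.
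\end{lemma}

In the cascade model, Theorem~\ref{thm:main} supplies the function $q$. For $\rho=0$, condition \eqref{eq:q} holds for any lists, with $q(x)=\max_yU(L_y,x)$. This gives a guarantee well beyond the cascade model.

\begin{corollary}\label{cor:half}
Under Assumption~\ref{ass:dim}, some truthful menu earns at least half of the clairvoyant revenue from every span.
\end{corollary}

Assumption~\ref{ass:dim} holds whenever utility is a normalized monotone submodular function of the viewed set. It therefore covers rational customers who buy the best product they view, if it beats the outside option, under any random utility model.

\begin{remark}[Strict incentives]
In Theorem~\ref{thm:surplus}, scale every entry by $1-\epsilon$. With probability $\epsilon y/M$, let entry $y$ show only a fixed product of positive surplus, placed in slot $y$. With the remaining probability show nothing. Truthful reporting is then strictly optimal.
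\end{remark}

\subsection{Customers Unsure of Their Spans}

We return to customers who maximize the purchase probability. Suppose now that each one privately knows only the distribution of her own span, which we call her \emph{belief}. Each belief is IFR, meaning that $\Pr(X=x\mid X\ge x)$ is nondecreasing. The population may be any mixture of beliefs.

\begin{theorem}\label{thm:unsure}
\begin{enumerate}
\item[(i)] There is an absolute constant $c>0$ with the following property. For $M\ge2$, a menu computable in polynomial time from the products alone earns at least $c\,\E[R^*(X)]/\sqrt{\log M}$ from every customer with an IFR belief, however she breaks ties.
\item[(ii)] For infinitely many $M$ there is a population with IFR beliefs on which every menu earns a fraction $O\big(\sqrt{\log\log M/\log M}\big)$ of the clairvoyant revenue, and every single list earns a fraction $O(\log\log M/\log M)$.
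\end{enumerate}
\end{theorem}

To see where the square root comes from, consider a list that takes a fraction $\epsilon$ of the mean span and sells with probability $\epsilon$. It can earn order $\epsilon$ of the clairvoyant revenue. The risk of leaving too early costs the customer only order $\epsilon^2$. The retailer must compensate her for this at each of $\log M$ scales, out of a total probability of one.

\section{Learning the Menu Online}\label{sec:learn}

We now return to the base model and drop the assumption that the retailer knows the purchase probabilities.

\subsection{Preliminaries}

Customers $t=1,\dots,T$ arrive in sequence. The retailer observes features $\phi_{t,j}\in\mathbb R^d$, such as the outer products of customer and product features used by Chen et al.\ (2020). Given the past, the products satisfy customer $t$ independently, with probabilities $\lambda_{t,j}$.

\begin{assumption}\label{ass:lin}
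We have $\lambda_{t,j}=\phi_{t,j}^\top\theta^*\in(0,1)$, where $\|\phi_{t,j}\|_2\le1$ and $\|\theta^*\|_2\le D$. The bound $D$ is known and $\theta^*$ is not.
\end{assumption}

\noindent\textbf{Interaction.} The features and the private span $x_t$ may be chosen adversarially on the basis of the past. The retailer offers a menu with $M$ entries. The customer, who does not know her satisfactory set, picks any entry whose \emph{true} purchase probability is at least that of entry $x_t$. This covers both honest customers and customers who know $\lambda_t$ and best respond. The retailer sees which products she views and whether she buys.

\medskip\noindent\textbf{Performance metric.} If $L_t$ is the chosen list and the subscript $t$ indicates evaluation under $\lambda_t$, the regret is
\[
\mathrm{Reg}(T)=\E\sum_{t=1}^T\big(R_t^*(x_t)-R_t(L_t,x_t)\big).
\]

\noindent\textbf{The difficulty.} It is tempting to feed upper confidence bounds into Algorithm~\ref{alg:top}. Strategic customers defeat this approach.

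\begin{example}
Let $M=2$ and let every span be $1$. Three products with orthogonal features have prices $1,0.9,0.8$ and probabilities $0.1,0.05,0.5$. A product that has never been viewed has upper bound $1$. Whatever positive bound product $1$ has, it heads $\sigma^2$, and $\sigma^1$ is $(1)$ or $(2)$. Every best-responding customer therefore views product $1$ only. The other bounds never change, and the regret is $0.3T$.
\end{example}

\subsection{The MenuUCB Algorithm}

Scale prices so that $r_{\max}=\max_jr_j=1$, write $\|\phi\|_{\V}^2=\phi^\top\V\phi$, and set
\[
\Lambda=d\ln(1+D^2M^2T/d),\qquad \beta^2=1+2\Lambda+8\ln T.
\]
Algorithm~\ref{alg:ucb} keeps a confidence interval $[l_j,l_j+\delta_j]$ for each probability. It calls product $j$ \emph{resolved} if $l_j>\delta_j$. A resolved product receives its \emph{lower} bound as a virtual probability, together with an inflated virtual price. An unresolved product receives the highest virtual price, so that a customer cannot push it out of view by asking for more results. Virtual values serve only to select and sort products. Customers pay the real prices.

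\begin{algorithm}[ht]
\caption{MenuUCB}\label{alg:ucb}
\begin{algorithmic}[1]
\STATE $\V\gets D^{-2}\mathbf I$ and $b\gets0$
\FOR{$t=1,\dots,T$}
\STATE $\hat\theta\gets\V^{-1}b$, \ $\delta_j\gets2\beta\|\phi_{t,j}\|_{\V^{-1}}$, \ $l_j\gets\mathrm{Proj}_{[0,1]}(\phi_{t,j}^\top\hat\theta-\delta_j/2)$
\STATE $(\tilde\lambda_j,\tilde r_j)\gets\big(l_j,\ r_j(1+\delta_j/l_j)\big)$ if $l_j>\delta_j$, and $\big(\min\{1,2\delta_j\},\ 2\big)$ otherwise
\STATE Offer the greedy Top-$x$ menu of the instance $(\tilde\lambda,\tilde r)$
\FOR{each viewed product $j$, with purchase indicator $Z_j$}
\STATE $v_j\gets l_j+\delta_j+1/M$, \ $\V\gets\V+\phi_{t,j}\phi_{t,j}^\top/v_j$, \ $b\gets b+\phi_{t,j}Z_j/v_j$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The key property is that the loss in a round is controlled by the products that the customer actually views, even when she avoids the ones meant for her.

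\begin{lemma}\label{lem:step}
Suppose that $l_j\le\lambda_{t,j}\le l_j+\delta_j$ for all $j$ in round $t$. Let $W_t$ be the sum of $\delta_j$ over the viewed products. Conditionally on everything up to the customer's choice of entry,
\[
R_t^*(x_t)-R_t(L_t,x_t)\le16\,\E\min\{1,2W_t\}.
\]
\end{lemma}

\begin{theorem}\label{thm:regret}
Under Assumption~\ref{ass:lin}, MenuUCB satisfies
\[
\mathrm{Reg}(T)\le100\,r_{\max}\Big(1+2d\ln\big(1+D^2M^2T/d\big)+8\ln T\Big)\sqrt T.
\]
\end{theorem}

For $M=1$ the problem is a linear bandit, where regret of order $d\sqrt T$ is unavoidable for large action sets (Dani et al.\ 2008). Hidden spans, strategic choices and long lists together thus cost only logarithmic factors.

\section{Conclusion}

The clairvoyant revenue has served as an upper bound that no ranking can approach. For satisficing customers who know their spans, it can be earned exactly by asking one question, and it can be learned at a nearly optimal rate. Sensitivity to a known surplus costs at most a factor of two, while uncertainty about one's own span costs roughly $\sqrt{\log M}$. We leave open the factor $\sqrt{\log\log M}$ in Theorem~\ref{thm:unsure}, and the best guarantee when the surpluses are themselves private.

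\appendix
\section*{Appendix}

\section{Proofs in Section~\ref{sec:top}}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
If $B_{>z}=B$, there is nothing to prove. Otherwise $B$ contains a product of price at most $z$. Since $\sigma^y$ is sorted by price, $B$ then contains $S^y_{>z}\supseteq S^x_{>z}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pareto}]
Condition on the customer's information, which fixes $X=x$, and compute $p$ and $f$ under the conditional law of $A$. An entry $y<x$ shows a subset of $S^x$, so she does not strictly prefer it to entry $x$. She therefore picks some $y\ge x$, and the set $B$ in its first $x$ slots has $p(B)\ge p(S^x)$. Lemma~\ref{lem:prefix} gives $p(B_{>z})\ge p(S^x_{>z})$ for all $z$. As $B$ is shown in price order, the revenue is $f(B)\ge f(S^x)$. Averaging gives \eqref{eq:surrogate}. Under the single ranking $\pi$, she buys with probability $p(S^x)$ and yields at most $f(S^x)$.
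\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Let $Q_S(z)=\prod_{i\in S_{>z}}(1-\lambda_i)$. By \eqref{eq:f}, the gain from adding $j\notin S$ is
\[
f(j\mid S)=\lambda_j\int_0^{r_j}Q_S(z)\,dz.
\]
Fix $x$. Suppose that an optimal set $O$ of size $x$ contains $S^k$, where $k<x$, but does not contain $g=\pi(k+1)$. Let $j$ be a cheapest product in $O\setminus S^k$, and let $O'=O\setminus\{j\}$. Then $Q_{O'}=Q_{S^k}H$, where $H=Q_{O'\setminus S^k}$ is nondecreasing and is constant on $[0,r_j)$. Hence
\[
f(g\mid O')\ge H(0)f(g\mid S^k)\ge H(0)f(j\mid S^k)=f(j\mid O').
\]
So $O'\cup\{g\}$ is optimal and contains $S^{k+1}$. Induction on $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:greedy} gives $R(\sigma^x,x)=R^*(x)$. For $y<x$ we have $P(\sigma^y,x)=p(S^y)\le p(S^x)$, strictly if all $\lambda_j<1$.

For $y>x$, let $B$ be the set in the first $x$ slots of $\sigma^y$, and suppose that $p(B)\ge p(S^x)$. By Lemma~\ref{lem:prefix}, $p(B_{>z})\ge p(S^x_{>z})$ for all $z$. Since $f(B)\le R^*(x)=f(S^x)$, equality holds for almost every $z$. Taking $z$ below all prices gives $p(B)=p(S^x)$, and integrating gives $f(B)=R^*(x)$. This proves (i) and (ii). Part (iii) follows from Proposition~\ref{prop:pareto} and Lemma~\ref{lem:greedy}.
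\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
For $i=0,\dots,K-1$, let $s_i=\lceil M^{i/K}\rceil$ and $w_i=\kappa^{K-1-i}$. Entry $i$ shows the greedy list $\sigma^{s_i}$ with probability $w_i$, and nothing otherwise. Given $x$, let $i$ be the largest index with $s_i\le x$, and put $S=S^{s_i}$. Then $x\le M^{1/K}s_i$.

Every earlier entry has purchase probability at most $\kappa w_ip(S)$, so the customer picks some $k\ge i$. The prefix $B$ of $\sigma^{s_k}$ within her span satisfies $w_kp(B)\ge\kappa w_ip(S)$. Since $w_k\ge w_i$, Lemma~\ref{lem:prefix} gives $w_kp(B_{>z})\ge\kappa w_ip(S_{>z})$ for all $z$. The revenue is thus at least $\kappa^KR^*(s_i)\ge\kappa^K(s_i/x)R^*(x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:corr}]
The function $f$ is monotone and submodular for every law of $A$. Hence the greedy sets satisfy $f(S^x)\ge(1-1/e)R^*(x)$ (Nemhauser et al.\ 1978), and Proposition~\ref{prop:pareto} gives the first claim.

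For the second, \eqref{eq:surrogate} equals $\sum_xf_x(S^x)$, where $f_x(S)=\E[\mathbf 1\{X=x\}\max_{j\in A\cap S}r_j]$. Its maximum over $\pi$ is at least the revenue of any single list. Asadpour et al.\ (2023, Theorem 1) give a polynomial-time $(1-1/e)$-approximation for maximizing such a sum over permutations when every $f_x$ is monotone and submodular. Apply Proposition~\ref{prop:pareto} to its output.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We use the theorem of Lin (2021), stated for complement graphs. Unless $\mathrm{FPT}=\mathrm{W[1]}$, there is no constant $C$ and computable $g$ for which an algorithm with running time $g(k)N^{O(1)}$ distinguishes $N$-vertex graphs of independence number $a\ge k$ from those with $a<k/C$.

Let $M=2^k-1$ and $\Gamma=kN$. For each vertex $v$, level $\ell\in[k]$ and index $i\in[2^{\ell-1}]$, create a product $(v,\ell,i)$ of price $\Gamma^\ell$. Create also a matching customer type with span $2^\ell-1$ and unnormalized weight $2^{1-\ell}\Gamma^{-\ell}$. She is satisfied by her own product and by every product of a lower level whose vertex equals or is adjacent to $v$.

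If $\{v_1,\dots,v_k\}$ is an independent set of size $k$, list the products $(v_\ell,\ell,\cdot)$ level by level. Each is bought by its own type, so the revenue is at least $k$.

Conversely, take any list. Purchases from lower levels yield at most $kN/\Gamma=1$ in total. Call a product \emph{sold} if its own type buys it. For each level $\ell$ with a sold product, let $t_\ell<2^\ell$ be the position of the last one. Own-type purchases at that level yield at most $2^{1-\ell}t_\ell$. If $\ell<\ell'$ and $t_\ell<t_{\ell'}$, the vertices at these positions are distinct and nonadjacent. So $(t_\ell)$ has no increasing subsequence longer than $a$, and it splits into at most $a$ decreasing subsequences. One that starts at level $\ell_0$ yields at most $\sum_{\ell\ge\ell_0}2^{1-\ell}2^{\ell_0}\le4$. The revenue is thus at most $4a+1$. The instance has size $2^{O(k)}N^{O(1)}$, so a constant-factor approximation would contradict Lin's theorem.
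\end{proof}

\section{Proofs in Section~\ref{sec:other}}

\begin{proof}[Proof of Lemma~\ref{lem:pad}]
Let $\alpha=1/(2-\rho)$, so that $\alpha=\alpha\rho+(1-\alpha)$. Define the nondecreasing functions
\[
V(x)=\max_yU(L_y,x),\qquad W(x)=\alpha\rho\,q(x)+(1-\alpha)V(x).
\]
We construct entry $y$ from lists of length at most $y$, so that its utility $F$ satisfies $F(y)=W(y)$ and $F(x)\le W(x)$ for $x<y$. For $x>y$ we then have $F(x)=W(y)\le W(x)$. Hence span $x$ gets $W(x)$ from its own entry and no more from any other.

Fix $y$. Take a list that attains $V(y)$ and blank its slots after $y$. Call the result $N$, and let $N^k$ be $N$ with its first $k$ slots also blanked. Put
\[
F_k(x)=\alpha U(L_y,x)+(1-\alpha)U(N^k,x).
\]
For $x\le y$, $U(L_y,x)$ is at most both $q(x)$ and $V(x)$, and so
\begin{equation}\label{eq:cap}
\alpha U(L_y,x)\le W(x).
\end{equation}
Thus $F_y(y)\le W(y)$, while \eqref{eq:q} at $x=0$ gives $F_0(y)\ge W(y)$. Choose $k<y$ with $F_k(y)\ge W(y)\ge F_{k+1}(y)$. Entry $y$ shows $L_y$ with probability $\alpha$, and divides the remaining probability between $N^k$ and $N^{k+1}$ so that $F(y)=W(y)$.

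For $x\le k$, $F(x)=\alpha U(L_y,x)\le W(x)$ by \eqref{eq:cap}. For $k<x\le y$ and $i\in\{k,k+1\}$, Assumption~\ref{ass:dim} gives
\[
U(N^i,y)-U(N^i,x)\ge U(N,y)-U(N,x)\ge V(y)-V(x).
\]
Together with \eqref{eq:q}, this yields $F(y)-F(x)\ge W(y)-W(x)$, that is, $F(x)\le W(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surplus}]
Scale so that $u_j\in[\rho,1]$. Assumption~\ref{ass:dim} holds because blanking early slots makes later slots more likely to be reached. Take the greedy lists $L_y=\sigma^y$, and let $q(x)=p(S^x)$. By Theorem~\ref{thm:main}(i), $U(\sigma^y,x)\le P(\sigma^y,x)\le q(x)$, and for $x\le y$,
\[
U(\sigma^y,y)-U(\sigma^y,x)\ge\rho\big(P(\sigma^y,y)-P(\sigma^y,x)\big)\ge\rho\big(q(y)-q(x)\big).
\]
Lemma~\ref{lem:pad} gives the menu, and its construction takes polynomial time.

For the upper bound we may assume $\rho<1$. Take one cheap product with $(r,\lambda,u)=(1,1,1)$ and $M$ expensive products with $(r,\lambda,u)=(M^{1/4},M^{-1/2},\rho)$. Spans $1$ and $M$ have unnormalized weights $1$ and $(1-\rho)M^{-1/4}$. As $M\to\infty$, the clairvoyant earns $2-\rho-o(1)$.

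Under any menu, let $a$ be the probability that span $1$ buys the cheap product, and $b$ the probability that span $M$ buys an expensive one. Span $M$ has utility at most $\rho b+1-b$, and could obtain at least $a$ by copying span $1$. Therefore $a+(1-\rho)b\le1$, and the revenue is at most
\[
a+M^{-1/4}+(1-\rho)M^{-1/4}\big(bM^{1/4}+1\big)\le1+2M^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unsure}(i)]
Consider an IFR belief with mean $\mu$. Its mean residual span is at most $\mu$, so $\mu\le t+\mu\Pr(X>t)$ for integers $t\ge0$. Set $R^*(s)=R^*(M)$ for $s>M$, and recall that $R^*(s)/s$ is nonincreasing. For integers $t\ge0$ and $s\ge1$ we obtain
\begin{equation}\label{eq:ifr}
\Pr(X\le t)\le t/\mu,\qquad \E[R^*(X)]\le(1+\mu/s)R^*(s).
\end{equation}
Let $1/\epsilon=\max\{64,\lceil2\sqrt{\log_2M}\rceil\}$. Let $s_0$ be the least $s\le M$ such that some set $N$ of $s$ products has $p(N)\ge1/2$, and let $s_0=M$ if there is none. The \emph{levels} are the integers $j\ge0$ for which $t_j=2^js_0$ satisfies $2t_j\le M$. There are at most $\log_2M$ levels, and if there are any, then $N$ exists. The menu has three ingredients.

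\emph{A common list.} Let $C$ list the $s_0$ products with the largest $\lambda_jr_j$, in decreasing order of that quantity. Any $s_0-1$ products all fail with probability above $1/2$, so $R(C,x)\ge R^*(\min\{x,s_0\})/2$.

\emph{A lottery for each level.} Let $R_j=R^*(t_j/\epsilon)$. From a set attaining $R_j$, delete the products priced below $R_j/2$, which lowers $f$ by at most $R_j/2$. Split the rest into at most $1/\epsilon$ groups of size at most $t_j$. By subadditivity, one group has $f\ge\epsilon R_j/2$. Sort it by price. If its purchase probability exceeds $\epsilon$, mix it with the empty list to bring that probability down to $\epsilon$. The resulting lottery $L_j$ has length at most $t_j$ and prices at least $R_j/2$. Viewed in full, it has purchase probability $P_j\le\epsilon$ and revenue at least $\epsilon R_j/2$.

\emph{Tokens.} A token of size $w$ at level $j$ shows, with probability $w/p(N)\le2w$, a list of $t_j$ blanks followed by $N$. It adds $wc_j$ to the customer's purchase probability, where $c_j$ depends on her belief and satisfies $\Pr(X\ge2t_j)\le c_j\le\Pr(X>t_j)$.

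If there are no levels, offer only $C$. Otherwise entry $j$ shows $C$, $L_j$ or a token lottery, each with probability $1/3$. The token lottery contains one token of size $\epsilon-P_j$ at level $j$ and one of size $\epsilon^2$ at each level $i\le j$, and is otherwise empty. This is feasible because $2(\epsilon+\epsilon^2\log_2M)\le1$. Let $a_j\le P_j$ be the customer's purchase probability under $L_j$. She picks $j$ to maximize
\[
\Phi_j=h_j+\epsilon^2\sum_{i\le j}c_i,\qquad\text{where}\quad h_j=a_j+(\epsilon-P_j)c_j\le\epsilon.
\]

\emph{Case 1: $\mu<4s_0/\epsilon$.} This includes the case with no levels. Let $s=\min\{s_0,\lceil\mu/2\rceil\}$. By \eqref{eq:ifr}, $\Pr(X\ge s)\ge1/2$ and $\E[R^*(X)]\le5R^*(s)/\epsilon$. The list $C$ contributes at least $R^*(s)/12\ge\epsilon\,\E[R^*(X)]/60$.

\emph{Case 2: $\mu\ge4s_0/\epsilon$.} There is a level $m$ with $\epsilon\mu/8<t_m\le\epsilon\mu/4$. By \eqref{eq:ifr}, $\Pr(X\ge2t_m)\ge1-\epsilon/2$. Hence $c_m\ge1-\epsilon/2$ and $h_m\ge\epsilon-\epsilon^2/2$. For $j<m$,
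\[
\Phi_m-\Phi_j\ge-\epsilon^2/2+\epsilon^2(1-\epsilon/2)>0,
\]
so she picks some $j\ge m$. Markov's inequality gives
\[
\sum_{i>m}c_i\le\sum_{k\ge1}\min\{1,2^{3-k}/\epsilon\}\le\log_2(8/\epsilon)+2\le\frac1{4\epsilon}.
\]
Since $\Phi_j\ge\Phi_m$, we get $h_j\ge h_m-\epsilon/4\ge\epsilon/2$. Thus $a_j\ge\epsilon/4$ or $c_j\ge1/4$. In the first case, $L_j$ earns at least $\epsilon R_j/8$ because of its prices. In the second, her span covers all of $L_j$ with probability at least $1/4$, and the same bound holds. As $t_j/\epsilon>\mu/8$, \eqref{eq:ifr} gives $\E[R^*(X)]\le9R_j$. The entry therefore earns at least $\epsilon\,\E[R^*(X)]/216$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unsure}(ii)]
Let $K\ge2$, $x_\ell=K^{2\ell}$ and $M=x_K$, so that $K=\Theta(\log M/\log\log M)$. Class $\ell\in[K]$ consists of $x_\ell$ products with price $K^\ell$ and probability $1/x_\ell$. Customer type $\ell$ has a span uniform on $[x_\ell]$ and unnormalized weight $K^{-\ell}$. Showing class $\ell$ to type $\ell$ sells with probability at least $(1-e^{-1/2})/2$, so the clairvoyant earns $\Omega(K)$.

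Fix a menu, and let $p_\ell$ be the probability that type $\ell$ buys from class $\ell$. Lower classes have prices at most $K^{\ell-1}$, and higher classes yield at most $K^{-\ell-1}$ per slot. The weighted revenue from type $\ell$ is thus at most $p_\ell+2/K$, and the total is at most $\sum_\ell p_\ell+2$. For a single list, $\sum_\ell p_\ell\le1$, because its first satisfactory product belongs to only one class.

For a general menu, let $F_\ell\in[0,1]$ be the purchase probability of type $\ell$. In the entry she picks, let $b_k$ be the probability that the first satisfactory product is in slot $k$ and in class $\ell$. Then $b_k\le1/x_\ell$ and $\sum_{k\le x_\ell}b_k\ge p_\ell$, so mass at least $p_\ell/2$ lies in the slots $p_\ell x_\ell/2<k\le x_\ell$.

Type $\ell+1$ may pick the same entry. Her span is at least as likely to cover each slot, and for $k\le x_\ell$ the difference is at least $(k-1)/(2x_\ell)$. Hence
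\[
F_{\ell+1}-F_\ell\ge\sum_{k\le x_\ell}\frac{(k-1)b_k}{2x_\ell}\ge\frac{p_\ell^2}{8}-\frac1{2x_\ell}.
\]
Summing over $\ell<K$ gives $\sum_\ell p_\ell^2=O(1)$. By Cauchy--Schwarz, the revenue is $O(\sqrt K)$.
\end{proof}

\section{Proofs in Section~\ref{sec:learn}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Drop the index $t$, and use tildes for the virtual instance. Resolved products have $\tilde\lambda_j\le\lambda_j\le2l_j$ and $\tilde r_j<2$. Unresolved products have $\lambda_j\le\tilde\lambda_j\le2\delta_j$. In both cases,
\begin{equation}\label{eq:close}
|\tilde\lambda_j-\lambda_j|\le2\delta_j,\qquad 0\le\tilde r_j-r_j\le2,\qquad \lambda_j(\tilde r_j-r_j)\le4\delta_j.
\end{equation}

\emph{Step 1: optimism.} For $w\in[0,2]$,
\[
\tilde\lambda_j\tilde r_j+(1-\tilde\lambda_j)w\ge\lambda_jr_j+(1-\lambda_j)w.
\]
For a resolved product this holds term by term. For an unresolved one it reads $\tilde\lambda_j(2-w)\ge\lambda_j(r_j-w)$. By backward induction over the slots, every list has virtual revenue at least its true revenue. With $S=S^x$, Lemma~\ref{lem:greedy} therefore gives $R^*(x)\le\tilde f(S)$.

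\emph{Step 2: the customer's choice.} Since all $\lambda_j\in(0,1)$, she picks an entry $y\ge x$. Let $B$ be the set in its first $x$ slots, so that $p(B)\ge p(S)$. Let $\Delta$ be the total variation distance between the true and virtual laws of her purchase from this list. Then $p(B)-\tilde p(B)\le\Delta$.

Let $S_0$ be the set of unresolved products in $S$. They have the highest virtual price and precede every product of $S^y\setminus S$ in $\pi$. They therefore fill the first $|S_0|$ slots of $\sigma^y$, which implies $0\le\tilde p(S_0)-p(S_0)\le\Delta$. On $S\setminus S_0$ we have $\tilde\lambda_j\le\lambda_j$, and so
\[
\tilde p(S)-p(S)\le\big(\tilde p(S_0)-p(S_0)\big)\prod_{j\in S\setminus S_0}(1-\lambda_j)\le\Delta.
\]
Combining these bounds gives $\tilde p(B)\ge\tilde p(S)-2\Delta$. Lemma~\ref{lem:prefix}, applied to the virtual instance, yields $\tilde p(B_{>z})\ge\tilde p(S_{>z})-2\Delta$. Integrating over $z\in[0,2]$ gives $\tilde f(S)\le\tilde f(B)+4\Delta$.

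\emph{Step 3: the viewed products.} Let $I$ be the expectation, under the true law, of $\tilde r_j-r_j$ for the purchased product, taken to be zero if there is none. Then $\tilde f(B)\le R(L,x)+2\Delta+I$, and hence
\[
R^*(x)-R(L,x)\le6\Delta+I.
\]
Index the products by their slots. Let $\gamma_k$ be the true probability that slot $k$ is viewed, with $\gamma_{x+1}=0$, and let $\omega=\E\min\{1,2W\}$. Let $m\in\{0,\dots,x\}$ be the largest index with $2\sum_{k\le m}\delta_k\le1$. Then $\sum_{k\le m}2\delta_k\gamma_k\le\omega$ and $\gamma_{m+1}\le\omega$.

Couple the true and virtual satisfaction indicators slot by slot. The purchases can differ only if the indicators differ at a slot viewed in the true process. By \eqref{eq:close},
\[
\Delta\le\sum_{k\le m}2\delta_k\gamma_k+\gamma_{m+1}\le2\omega,\qquad
I\le\sum_{k\le m}4\delta_k\gamma_k+2\gamma_{m+1}\le4\omega.
\]
Thus $6\Delta+I\le16\omega$.
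\end{proof}

\begin{lemma}\label{lem:conf}
With probability at least $1-1/T$, we have $l_j\le\lambda_{t,j}\le l_j+\delta_j$ for all products in all rounds.
\end{lemma}

\begin{proof}
Number the product views $s=1,2,\dots$ in the order in which they occur. There are at most $MT$ of them. Let $\V_s$ and $\hat\theta_s=\V_s^{-1}b_s$ be the values after view $s$. For that view, put $\psi=\phi/\sqrt v$ and $\eta=(Z-\lambda)/\sqrt v$. Since $\|\psi\|_2^2\le M$, the trace--determinant inequality gives
\begin{equation}\label{eq:det}
\ln(\det\V_s/\det\V_0)\le\Lambda.
\end{equation}
Let $\Xi_s=\|\hat\theta_s-\theta^*\|_{\V_s}^2$, so that $\Xi_0\le1$. Let $\tau$ be the first $s$ with $\Xi_s>\beta^2$. By Cauchy--Schwarz, all intervals computed before view $\tau$ are valid. It suffices to show that $\Pr(\tau<\infty)\le1/T$.

Put $k=\|\psi\|^2_{\V_{s-1}^{-1}}$ and $g=\psi^\top(\hat\theta_{s-1}-\theta^*)$. We have $\V_s(\hat\theta_s-\theta^*)=\V_{s-1}(\hat\theta_{s-1}-\theta^*)+\eta\psi$, so the Sherman--Morrison formula gives
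\[
\Xi_s-\Xi_{s-1}=Y-\frac{g^2}{1+k},\qquad Y=\frac{2\eta g+\eta^2k}{1+k}.
\]
Condition on everything before the outcome of view $s\le\tau$. Then $\E\eta=0$, $\E\eta^2\le\lambda/v\le1$ and $\eta^2\le1/v$. The matrix has only grown since the start of the round, so $\beta\|\phi\|_{\V_{s-1}^{-1}}\le\delta\le v$. It follows that $k\le v/\beta^2$ and $g^2\le k\,\Xi_{s-1}\le v$. Hence $\eta^2k\le1$ and $|\eta g|\le1$, which give
\[
|Y|\le3,\qquad \E Y\le\frac{k}{1+k},\qquad \E Y^2\le\frac{8g^2+2k}{1+k}.
\]
Using $e^a\le1+a+a^2$ for $|a|\le1$, and then $k/(1+k)\le\ln(1+k)$, we obtain
\[
\E\,e^{(\Xi_s-\Xi_{s-1})/8}\le\exp\Big(\frac{5k}{32(1+k)}\Big)\le(1+k)^{1/4}.
\]
Because $1+k=\det\V_s/\det\V_{s-1}$, the process $e^{\Xi_s/8}(\det\V_s/\det\V_0)^{-1/4}$, stopped at $\tau$ or at the last view, is a nonnegative supermartingale. It starts at no more than $e^{1/8}$. If $\tau<\infty$, it exceeds $e^{\beta^2/8-\Lambda/4}=e^{1/8}T$ by \eqref{eq:det}. Markov's inequality completes the proof.
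\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
In this proof, $\V_t$ is the matrix at the start of round $t$, and sums over $j$ run over the products viewed in that round. Define
\[
K_t=\sum_j\|\phi_{t,j}\|^2_{\V_t^{-1}}/v_j,\qquad \bar K_t=\min\{1,K_t\},\qquad H_t=\sum_j\lambda_{t,j}.
\]
We have $\det\V_{t+1}\ge(1+K_t)\det\V_t$ and $\bar K_t\le2\ln(1+K_t)$. So \eqref{eq:det} gives $\sum_t\bar K_t\le2\Lambda\le\beta^2$. Also, $\E H_t$ is the probability of a purchase, which is at most one.

Consider a round with valid intervals. There $\sum_jv_j\le H_t+W_t+1$, and Cauchy--Schwarz gives $W_t^2\le4\beta^2K_t(H_t+W_t+1)$. Thus $W_t\le2\beta\sqrt{K_t(H_t+1)}+4\beta^2K_t$, and
\[
\min\{1,2W_t\}\le4\beta\sqrt{\bar K_t(H_t+1)}+8\beta^2\bar K_t.
\]
Validity is determined before the customer browses, so Lemma~\ref{lem:step} applies in these rounds. By Lemma~\ref{lem:conf}, the other rounds contribute at most one in total. A second use of Cauchy--Schwarz gives
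\[
\mathrm{Reg}(T)\le16\big(4\beta\sqrt{2\beta^2T}+8\beta^4\big)+1\le91\beta^2\sqrt T+128\beta^4+1.
\]
If $\sqrt T\ge100\beta^2$, the right side is at most $100\beta^2\sqrt T$. Otherwise $\mathrm{Reg}(T)\le T\le100\beta^2\sqrt T$. Rescaling the prices gives the theorem.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agarwal, A., R. Niazadeh, P. Patil (2024). Misalignment, learning, and ranking: Harnessing users limited attention. arXiv:2402.14013.
\item Aouad, A., D. Segev (2021). Display optimization for vertically differentiated locations under multinomial logit preferences. \emph{Management Science} 67.
\item Asadpour, A., R. Niazadeh, A. Saberi, A. Shameli (2023). Sequential submodular maximization and applications to ranking an assortment of products. \emph{Operations Research} 71. arXiv:2002.09458.
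\item Brafman, R., M. Tennenholtz (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{Journal of Machine Learning Research} 3.
\item Brubach, B., N. Grammel, W. Ma, A. Srinivasan (2019). Online matching frameworks under stochastic rewards, product ranking, and unknown patience. arXiv:1907.03963, revised version.
\item Chade, H., L. Smith (2006). Simultaneous search. \emph{Econometrica} 74.
\item Chen, N., A. Li, S. Yang (2020). Revenue maximization and learning in product ranking. arXiv:2012.03800, revised version.
\item Craswell, N., O. Zoeter, M. Taylor, B. Ramsey (2008). An experimental comparison of click position-bias models. \emph{WSDM}.
\item Dani, V., T. Hayes, S. Kakade (2008). Stochastic linear optimization under bandit feedback. \emph{COLT}.
\item Ferreira, K., S. Parthasarathy, S. Sekar (2022). Learning to rank an assortment of products. \emph{Management Science} 68.
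\item Fiat, A., K. Goldner, A. Karlin, E. Koutsoupias (2016). The FedEx problem. \emph{EC}.
\item Gallego, G., A. Li, V.-A. Truong, X. Wang (2020). Approximation algorithms for product framing and pricing. \emph{Operations Research} 68.
\item Hartline, J., T. Roughgarden (2008). Optimal mechanism design and money burning. \emph{STOC}.
\item Kempe, D., M. Mahdian (2008). A cascade model for externalities in sponsored search. \emph{WINE}.
\item Kveton, B., C. Szepesv\'ari, Z. Wen, A. Ashkan (2015). Cascading bandits: Learning to rank in the cascade model. \emph{ICML}.
\item Lin, B. (2021). Constant approximating $k$-clique is W[1]-hard. \emph{STOC}.
\item Liu, X., J. Zuo, S. Wang, J. Lui, M. Hajiesmaili, A. Wierman, W. Chen (2023). Contextual combinatorial bandits with probabilistically triggered arms. \emph{ICML}. arXiv:2303.17110.
\item Mussa, M., S. Rosen (1978). Monopoly and product quality. \emph{Journal of Economic Theory} 18.
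\item Nemhauser, G., L. Wolsey, M. Fisher (1978). An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming} 14.
\item Salop, S. (1977). The noisy monopolist: Imperfect information, price dispersion and price discrimination. \emph{Review of Economic Studies} 44.
\item Simon, H. (1955). A behavioral model of rational choice. \emph{Quarterly Journal of Economics} 69.
\item Strehl, A., M. Littman (2008). An analysis of model-based interval estimation for Markov decision processes. \emph{Journal of Computer and System Sciences} 74.
\item Taylor, G. (2017). Raising search costs to deter window shopping can increase profits and welfare. \emph{RAND Journal of Economics} 48.
\item Vial, D., S. Sanghavi, S. Shakkottai, R. Srikant (2022). Minimax regret for cascading bandits. \emph{NeurIPS}.
\item Zhou, D., Q. Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{NeurIPS}.
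\end{list}}

\end{document}
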